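# Echo-Tag: The Exact Length of an Echo for Byzantine-tolerant Learning in a Single-Hop Radio Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In Echo-CGC (Zhang and Tseng, OPODIS 2020), a worker whose gradient is close to the span of the gradients it has overheard sends a short *echo message* instead. We ask how short an echo can be, in any algorithm, if only a few fault-free workers may send a full gradient. We answer this exactly for error-free algorithms in high dimension $d$. We assume that every fault-free gradient is within relative distance $\sigma$ of the true gradient, and that the $f$ Byzantine workers are a sufficiently small fraction of all workers.

If the server must obtain a descent direction, the optimal echo has $\max\{0,\frac12\log_2\frac{\sigma^2}{1-\sigma^2}\}$ bits per coordinate. Hence there is a sharp threshold at $\sigma=1/\sqrt2$. Below it, the fault-free workers send $O(d+f^2)$ bits in total. Above it, they must send $\Omega(fd)$ bits. Without overhearing, the optimal rate is $\frac12\log_2(1+\frac{\sigma^2}{1-\sigma^2})$, and $\Omega(fd)$ bits are needed for every $\sigma>0$. We also find the optimal echo length for every finer target accuracy and, for error-free randomized algorithms, the leading constant of the total communication.

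## 1 Introduction

Wireless workers hear one another for free. Zhang and Tseng [1] used this fact to reduce the communication of Byzantine-tolerant distributed machine learning. In their algorithm, a worker projects its gradient onto the span of earlier broadcasts and, if the residual is small, transmits only the coefficients. Under a relative variance bound $\sigma^2$, they show that at most about a $(1+2/r)^2\sigma^2$ fraction of the workers send raw gradients in expectation. Here $r$ is the permitted relative residual.

That bound saves a constant factor when the noise is small. It does not say how much noise echoes can withstand, what should replace them beyond that point, or whether overhearing is needed at all. We settle these questions for error-free aggregation with bounded deviations.

**Recent Development in Communication-Efficient Robust Learning.** Most later work combines a robust aggregation rule with a compressor that each worker applies on its own [2, 3, 4]. Paz, Danjou and El Mhamdi [5] find the optimal deterministic rule when inputs and outputs are sign vectors. Gradient coding [6] relies on exactly replicated computations. Davies et al. [7] and Vardhan and Mazumdar [8] exploit similarity between the workers' vectors in mean estimation without Byzantine faults. Kosut and Tong [9] study lossless source coding with Byzantine sensors, and Dufay, Ghinea and Paramonov [10] study the bit complexity of convex agreement. To our knowledge, no earlier work gives a lower bound for echoes, or separates radio from point-to-point networks for gradient aggregation.

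The closest work technically is by Ingber, Courtade and Weissman [11]. They compress one Gaussian vector so that similarity queries have no false negatives. We borrow their pairing of spherical covering codes with Lévy's isoperimetric inequality, and our function $\log\varphi$ below is a spherical form of their identification rate. In our problem, the inputs are adversarial and have no known center. Moreover, any broadcast that could serve as a reference may be Byzantine.

**Main Contributions.** Write $\sigma=\sin\alpha$. Suppose the server needs a direction at angle less than $\beta$ from the true gradient, where $0<\alpha<\beta\le\pi/2$. The case $\beta=\pi/2$ asks for a descent direction. With logarithms in base 2, define

$$
R_0=\frac12\log\frac{\sin^2\beta}{\sin^2\beta-\sin^2\alpha},\qquad
R=\begin{cases}
0, & \beta\ge2\alpha,\\[2pt]
\log\dfrac{\tan\alpha}{\tan(\beta/2)}, & \beta\le 2\alpha\text{ and }\cos\beta\le\cos^2\alpha,\\[8pt]
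R_0, & \cos\beta\ge\cos^2\alpha.
\end{cases}\tag{1}
$$

1. *Rate $R$ suffices* (Theorem 4). Our deterministic algorithm, Echo-Tag, uses one slot per worker. All but $O(1)$ fault-free workers send about $Rd$ bits.
2. *Rate $R$ is necessary* (Theorem 7). This holds even with interaction and randomness, and even if $f$ fault-free workers may send arbitrarily long messages.
3. *Overhearing is necessary* (Theorem 7). In a point-to-point network, the rate is at least $R_0>0$, and this is tight for $\beta=\pi/2$. For $\beta>2\alpha$ and $d\ge f^2$, overhearing reduces the total from $\Omega(fd)$ to $\Theta(d)$.
4. *The same constant governs the total* (Theorem 8). With $n$ workers and $1\ll f\ll n\ll d$, the optimal expected total for error-free randomized algorithms is $(R+o(1))fd$.

The new algorithmic ingredient is a *tag*, a coarse description of the residual that an echo leaves out. The server never adds a tag to its estimate. The tag only enlarges the span that later workers use. An echo can be misleading only if its tag is correlated with the true gradient. Since the tags are orthonormal, this happens $O(1)$ times.

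## 2 Preliminaries

### 2.1 Models

**Parameter Server and Fault Model.** There are $n$ workers and a fault-free server. At most $f$ workers are Byzantine, where $1\le f<n$, and $\mathcal H$ is the set of fault-free workers. The adversary is omniscient. In round $t$, all nodes know the parameter $w^t\in\mathbb R^d$, and worker $j$ holds an estimate $g_j$ of the gradient $\nabla Q(w^t)$ of the cost function.

**Single-Hop Radio Network.** As in [1], broadcast is reliable, authenticated and free of collisions. In Echo-Tag, worker $j$ transmits once, in slot $j$.

Our lower bound allows any finite protocol in which public coins and the earlier bits determine who transmits next. Each bit is a measurable function of the sender's input, the coins and the earlier bits. The coins and the transcript determine the output. A worker is *charged* for the bits it transmits.

**Point-to-Point Network.** Each worker has a private link to the server and sees only that link. Interaction is allowed, with the coins and the earlier bits on a link determining whose turn it is. A worker is charged for the bits on its link in both directions.

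**Communication Complexity.** We count the bits charged to fault-free workers in one round. Distributing $w^t$ is not counted in either network.

### 2.2 Assumptions and Notations

**Assumption 1.** $Q$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer is $w^*$.

**Assumption 2 (Bounded deviation).** For some $\sigma\in(0,1)$ and all $j\in\mathcal H$,
$$\|g_j-\nabla Q(w^t)\|\le\sigma\|\nabla Q(w^t)\|.$$

Assumption 1 is used only for convergence. Assumption 2 is incomparable with the assumptions in [1]: it bounds every deviation rather than the variance, but it needs neither independence nor unbiasedness.

Let $x_j=g_j/\|g_j\|$ and $u=\nabla Q(w^t)/\|\nabla Q(w^t)\|$, with a fixed default unit vector when the gradients vanish. Assumption 2 gives
$$\langle x_j,u\rangle\ge\cos\alpha\qquad\text{for all }j\in\mathcal H.\tag{2}$$
Conversely, unit vectors that satisfy (2) satisfy Assumption 2 with true gradient $u/\cos\alpha$, because $\|x_j-u/\cos\alpha\|^2\le\tan^2\alpha$. We call an execution *valid for $u$* if (2) holds.

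An algorithm is **$\beta$-accurate** if its output $z\neq0$ satisfies $\angle(z,u)<\beta$ for every $u$, every execution valid for $u$, and every outcome of the coins.

Our lower bounds concern this one-round, error-free task. Error-freeness is what an adversary who knows the coins forces on us, and the bounds need it. If errors are allowed and the faulty set is fixed in advance, then asking one random worker succeeds with probability at least $1-f/n$.

**Notation.** Constants in $O(\cdot)$ depend only on $\alpha$, $\beta$ and the slack $\varepsilon$.

| Symbol | Meaning |
|---|---|
| $V$, $P_V$ | span of the raw messages and tags so far, and the projection onto it |
| $r=\sin A$ | deviation ratio, with $\alpha<A<\pi/2$ |
| $\tau$ | rounding precision, with $0<\tau<(r-\sigma)/2$ |
| $s$ | coarseness of a tag, with $0<s<1$ |
| $p_j$ | unit vector that the server records for worker $j$ |

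For $a\in[0,\pi/2]$, let
$$\varphi(a)=\frac{\sin a\,\sin\beta}{\cos\alpha-\cos a\,\cos\beta}.$$
Appendix A verifies that
$$2^{R}=\max\Big\{1,\max_{0\le a\le\alpha}\varphi(a)\Big\},\qquad 2^{R_0}=\max_{0\le a\le\pi/2}\varphi(a).\tag{3}$$

We use three standard facts about the unit sphere of $\mathbb R^m$ with its uniform probability measure $\nu$.

- **(F1) Covering.** The sphere has a Euclidean $\tau$-net of size at most $(3/\tau)^m$. For fixed $s$, it also has an *$s$-code* of size $2^{m\log(1/s)+O(\log m)}$, that is, a set with a point within angle $\arcsin s$ of every unit vector [11, Lemma 2].
- **(F2) Caps.** A cap of angular radius $t\le\pi/2$ has measure at most $\frac12\sin^{m-1}t$. (Its convex hull lies in a half-ball of radius $\sin t$ with the same base. Compare surface areas.)
- **(F3) Lévy's inequality** [12]. If $\nu(S)$ is at least the measure of a cap of radius $t>0$, then the open angular $\vartheta$-neighborhood of $S$ has at least the measure of a cap of radius $t+\vartheta$.

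## 3 Our Algorithm: Echo-Tag

We keep the test that Echo-CGC uses to choose between a raw message and an echo. We add tags, round all messages to finitely many bits, and aggregate directions only.

**Computation Phase.** Worker $j$ computes $x_j$. Every node sets $V=\{0\}$.

**Communication Phase.** In its slot, worker $j$ splits $x_j$ into a projection $y\in V$ and a residual $e\in V^\perp$. If $e$ is large, it sends $x_j$. Otherwise it sends the direction of $y$ accurately and the direction of $e$ coarsely.

All nodes hear the same messages, so they agree on $V$ and on the nets and codes attached to $V$. They replace a missing or malformed message by a fixed legal one.

**Aggregation Phase.** The server normalizes the sum of the recorded directions and takes a step.

```
Algorithm 1: Echo-Tag, round t
V ← {0}
for j = 1, ..., n:
    worker j:  y ← P_V x_j;  e ← x_j − y
    if ‖e‖ > r:                                    // raw message
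        broadcast p_j, the point nearest to x_j
            in the τ-net of the unit sphere of R^d
        all nodes:  V ← span(V, p_j)
    else:                                          // echo message
        broadcast p_j, the point nearest to y/‖y‖
            in the τ-net of the unit sphere of V
        broadcast the tag q_j, the point nearest in angle to e
            in the s-code of the unit sphere of V^⊥ (any point if e = 0)
        all nodes:  V ← span(V, q_j)
server:  z ← (Σ p_j)/‖Σ p_j‖;  w^{t+1} ← w^t − η_t z
```

We assume $d>n$, so $V^\perp$ is never trivial. The *untagged version* omits $q_j$ and the update that follows it.

By (F1), a raw message has $O(d)$ bits and an untagged echo has $O(n)$ bits. A tag has at most $d\log(1/s)+O(\log d)$ bits.

## 4 Convergence Analysis

### 4.1 Accuracy Analysis

We first bound the number of raw messages. Similar counts of vectors that leave a growing span appear in lifelong learning [13, 14].

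**Lemma 1.** *Let $\lambda=(r-\tau)/(\sigma+\tau)>1$. In every valid execution, the number $k$ of fault-free workers that send a raw message satisfies $\lambda^{k-1}\le k+1$.*

*Proof.* Let $v_1,\dots,v_k$ be these messages in order, with $k\ge1$. Each is a unit vector at distance more than $r-\tau$ from the current $V$, and $V$ contains the earlier $v_i$. Hence
$$\|v_1\wedge\dots\wedge v_k\|\ge(r-\tau)^{k-1}.$$
By (2), $v_i=c_iu+v_i'$ with $|c_i|\le1$ and $\|v_i'\|\le\sigma+\tau<1$. Expand the wedge product. Terms that contain $u$ twice vanish, and each of the remaining $k+1$ terms has norm at most $(\sigma+\tau)^{k-1}$. ∎

The next lemma selects the parameters. Its proof is in Appendix A.

**Lemma 2.** *If $0<s<2^{-R}$, then there are $A\in(\alpha,\pi/2)$, $\theta\in(\alpha,\beta)$ and $\delta>0$ such that*
$$\cos a\cos\psi+s\sin a\sin\psi\le\cos\alpha-\delta\qquad\text{for all }a\in[0,A],\ \psi\in[\theta,\pi].\tag{4}$$

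**Lemma 3.** *With the parameters of Lemma 2, all but at most $\delta^{-2}$ fault-free workers satisfy $\langle p_j,u\rangle\ge\cos\theta-\tau$. In the untagged version, all fault-free workers satisfy this with $\theta=\alpha+A$.*

*Proof.* A fault-free raw message satisfies $\langle p_j,u\rangle\ge\cos\alpha-\tau$. For a fault-free echo, write $\|y\|=\cos a$ and $\|e\|=\sin a$ with $a\le A$, and let $\psi=\angle(y,u)$. The required inequality holds whenever $\psi\le\theta$. The triangle inequality gives $\psi\le\alpha+A$, which settles the untagged version.

In the tagged version, write $e=\langle e,q_j\rangle q_j+e'$. Then $e'\in V^\perp$ and $\|e'\|\le s\sin a$. Since $y\in V$, the distance from $u$ to $V$ is at most $\sin\psi$. Therefore
$$\cos\alpha\le\langle x_j,u\rangle\le\cos a\cos\psi+s\sin a\sin\psi+|\langle q_j,u\rangle|.$$
If $\psi\ge\theta$, then (4) gives $|\langle q_j,u\rangle|\ge\delta$.

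Each tag is orthogonal to the current $V$ and is then added to $V$, so the tags are orthonormal. By Bessel's inequality, at most $\delta^{-2}$ of them satisfy $|\langle q_j,u\rangle|\ge\delta$. ∎

**Theorem 4.** *For every $\varepsilon>0$, there are an integer $C$ and a constant $\gamma>\cos\beta$ such that the following holds whenever $n\ge Cf$ and $d>Cf$. With suitable parameters, Echo-Tag on the first $Cf$ workers guarantees $\langle z,u\rangle\ge\gamma$, so it is $\beta$-accurate. Only $O(1)$ fault-free workers send a raw message, of $O(d)$ bits. Every other fault-free worker sends at most*
$$(R+\varepsilon)d+O(f+\log d)$$
*bits. If $\beta>2\alpha$, the untagged version suffices, each echo has $O(f)$ bits, and the total is $O(d+f^2)$.*

*Proof.* Choose $s<2^{-R}$ with $\log(1/s)\le R+\varepsilon$ and apply Lemma 2. If $\beta>2\alpha$, use the untagged version instead, with $\theta=\alpha+A<\beta$, and read $\delta^{-2}$ as $0$ below. Choose $\tau<(r-\sigma)/2$ with $\cos\theta-\tau>\cos\beta$.

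By Lemma 3, at most $f+\delta^{-2}$ of the $Cf$ unit vectors $p_j$ have inner product less than $\cos\theta-\tau$ with $u$. Thus
$$\Big\langle\frac1{Cf}\sum_jp_j,\;u\Big\rangle\ge\gamma:=\cos\theta-\tau-\frac{2(1+\delta^{-2})}{C}.$$
For large $C$, we have $\gamma>\cos\beta\ge0$. The average has norm at most 1, so $\langle z,u\rangle\ge\gamma$. The bit counts follow from Lemma 1 and (F1). ∎

**Resilience.** For the untagged version on all $n$ workers, Lemma 3 gives
$$\Big\langle\sum_jp_j,u\Big\rangle\ge(n-f)\big(\cos(\alpha+A)-\tau\big)-f.$$
Take $A$ close to $\alpha$ and $\tau$ small. We then obtain a descent direction whenever
$$\frac fn<\frac{1-2\sigma^2}{2-2\sigma^2}.$$
This bound does not involve $L/\mu$, and it tends to $1/2$ as $\sigma\to0$. The following examples hold for every $n<d$.

| $\sigma$ | $r$ | $\tau$ | Fault-free raw messages | Tolerated $f/n$ |
|---|---|---|---|---|
| 0.1 | 0.26 | 0.02 | at most 3 | 47% |
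| 0.5 | 0.775 | 0.01 | at most 5 | 13% |

### 4.2 Proof of Convergence

Directions alone are enough for linear convergence, by the usual analysis of normalized gradient descent.

**Theorem 5.** *Let $D_0\ge Q(w^0)-Q(w^*)$ and $\kappa=\gamma^2\mu/L$. Set $D_t=(1-3\kappa/4)^tD_0$ and $\eta_t=\gamma\sqrt{2\mu D_t}/(2L)$. Under Assumptions 1 and 2, the algorithm of Theorem 4 satisfies $Q(w^t)-Q(w^*)\le D_t$ for all $t$.*

*Proof.* Let $\Delta_t=Q(w^t)-Q(w^*)$, and assume $\Delta_t\le D_t$. Strong convexity gives $\|\nabla Q(w^t)\|^2\ge2\mu\Delta_t$. By smoothness,
$$\Delta_{t+1}\le\Delta_t-\eta_t\gamma\|\nabla Q(w^t)\|+\tfrac L2\eta_t^2\le\Delta_t-\kappa\sqrt{\Delta_tD_t}+\tfrac\kappa4D_t.$$
The right side is convex in $\sqrt{\Delta_t}\in[0,\sqrt{D_t}]$. Its endpoint values are $\kappa D_t/4$ and $(1-3\kappa/4)D_t$. Since $\kappa\le1$, both are at most $D_{t+1}$. ∎

### 4.3 Communication Complexity

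We now show that no algorithm has shorter echoes. Fix a $\beta$-accurate algorithm in either network, and fix its coins. Fix a unit vector $u_0$ and an angle $a$ with $\varphi(a)>1$. For $\omega$ on the unit sphere of $u_0^\perp$, with uniform measure $\nu$, let
$$x(\omega)=\cos a\cdot u_0+\sin a\cdot\omega.$$

Given a transcript, let $S_j$ be the set of $\omega$ for which worker $j$, holding $x(\omega)$ and receiving the bits in the transcript, would send the bits attributed to it. Fix $s$ with $1/\varphi(a)<s<1$. Call worker $j$ *vague* if $\nu(S_j)\ge s^{d-2}$.

**Lemma 6.** *There is $c>0$ such that, for all large $d$ and all $n\le2^{cd}$, no transcript has $n-f$ vague workers.*

*Proof.* Suppose that $H$ is a set of $n-f$ vague workers. Let
$$\vartheta=\arccos\frac1{\varphi(a)},\qquad \chi=\arcsin s+\vartheta-\frac\pi2.$$
Since $s>\cos\vartheta$, we have $0<\chi<\pi/2$.

Let $j\in H$. By (F2), $S_j$ has at least the measure of a cap of radius $\arcsin s$. By (F3) and (F2), the complement of the $\vartheta$-neighborhood of $S_j$ has measure at most $\frac12\cos^{d-2}\chi$.

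For small $c$ and large $d$, we have $n\cos^{d-2}\chi<1$. The intersection of these neighborhoods over $j\in H$ then has measure greater than $1/2$. Hence it contains two antipodal points $v$ and $-v$. Put
$$u_\pm=\cos\beta\cdot u_0\pm\sin\beta\cdot v.$$
For each sign and each $j\in H$, choose $\omega_j^\pm\in S_j$ within angle $\vartheta$ of $\pm v$. Then
$$\langle x(\omega_j^\pm),u_\pm\rangle\ge\cos a\cos\beta+\frac{\sin a\sin\beta}{\varphi(a)}=\cos\alpha.$$

Give these inputs to the workers in $H$. Let the other $f$ workers be Byzantine and replay their bits. We obtain an execution valid for $u_+$ and an execution valid for $u_-$, both with the given transcript. Their common output is at angle less than $\beta$ from both $u_+$ and $u_-$. This is impossible, because $\angle(u_+,u_-)=2\beta$. ∎

**Theorem 7.** *Let $0<\rho<R$ in the radio network, or $0<\rho<R_0$ in the point-to-point network. There is $c>0$ such that the following holds for all large $d$ and all $n\le2^{cd}$. There is a distribution on valid inputs, with no faulty worker, on which every $\beta$-accurate algorithm charges more than $\rho d$ bits to each of at least $f+1$ workers, with probability at least $1-2^{-cd}$.*

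*Proof.* We first choose the inputs, using (3).

- In the radio network, take $a\le\alpha$ with $\varphi(a)=2^R$. Give worker $j$ the input $x(\omega_j)$, where the $\omega_j$ are independent and uniform. These inputs are valid for $u_0$.
- In the point-to-point network, take $a$ with $\varphi(a)=2^{R_0}$. Let all $\omega_j$ equal one uniform $\omega$. These inputs are valid for $x(\omega)$, even if $a>\alpha$.

Choose $s$ with $1/\varphi(a)<s<2^{-\rho}$, and fix the coins and a worker $j$.

In the point-to-point network, $S_j$ is determined by the bit string charged to $j$. The same holds in the radio network once we condition on the other inputs, because that string then determines the whole transcript. In both cases, $\omega_j$ is uniform and lies in $S_j$.

There are fewer than $2^{\rho d+1}$ strings of length at most $\rho d$. Hence
$$\Pr\big[\,j\text{ is charged at most }\rho d\text{ bits and is not vague}\,\big]\le2^{\rho d+1}s^{d-2}.$$
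Since $2^\rho s<1$, the sum of these probabilities over all workers is at most $2^{-cd}$ for small $c$ and large $d$. By Lemma 6, at least $f+1$ workers are not vague. The theorem follows. ∎

Theorems 4 and 7 show that the optimal echo rate is exactly $R$ when $d\gg n$ and $f/n\to0$. Two short observations complete the comparison between the networks.

*The point-to-point bound is tight for $\beta=\pi/2$.* Here $R_0=\log(1/\cos\alpha)$. Fix any $s<\cos\alpha$, and let each of $Cf$ workers send the point of an $s$-code nearest to its input. Every fault-free message is within angle $\alpha+\arcsin s<\pi/2$ of $u$. For large $C$, the sum of all messages is a descent direction.

*Every algorithm needs $\Omega(d)$ bits.* Let all workers hold the same uniform unit vector $x$. Every $u$ within angle $\alpha$ of $x$ is valid, so the output must be within $\beta-\alpha$ of $x$. By (F2), one transcript serves a set of $x$ of measure at most $\sin^{d-1}(\beta-\alpha)$. Thus the untagged version has optimal order when $\beta>2\alpha$ and $d\ge f^2$.

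When $R>0$, Theorems 4 and 7 give a total of $\Theta(fd)$ bits. With public coins, the constant in the lower bound is attained as well. The proof is in Appendix B.

**Theorem 8.** *For every $\varepsilon>0$, there is $C$ such that the following holds whenever $f\ge C$, $n\ge Cf$ and $d>Cf$. The radio network has a $\beta$-accurate algorithm, with $O(1)$ slots per worker and fresh public coins, whose expected total is at most $(R+\varepsilon)fd$ bits. The bound on the expectation holds for all valid inputs and faulty sets fixed before the coins are tossed.*

## 5 Summary

We determined the optimal length of an echo for every noise level and every target accuracy $\beta\in(\alpha,\pi/2]$. For descent directions, echoes that consist of coefficients alone work when $\sigma<1/\sqrt2$, and no algorithm with $o(d)$-bit echoes works when $\sigma>1/\sqrt2$. In the latter range, a tag of the optimal length restores correctness.

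Three problems remain open: (i) the exact rate at a fixed ratio $f/n$; (ii) the leading constant of the total for deterministic algorithms; and (iii) the exact point-to-point rate for $\beta<\pi/2$. We also make no claim that optimal tags can be computed efficiently.

## References

[1] Q. Zhang and L. Tseng. Echo-CGC: A communication-efficient Byzantine-tolerant distributed machine learning algorithm in single-hop radio network. OPODIS 2020. arXiv:2011.07447.

[2] H. Zhu and Q. Ling. BROADCAST: Reducing both stochastic and compression noise to robustify communication-efficient federated learning. arXiv:2104.06685.

[3] E. Gorbunov, S. Horváth, P. Richtárik and G. Gidel. Variance reduction is an antidote to Byzantines. arXiv:2206.00529.

[4] Y. Li, C. Liu and Y. Yi. Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction. arXiv:2603.15144.

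[5] H. Paz, A. Danjou and E. M. El Mhamdi. Robust binary-compressed communication in distributed learning and the optimality of SignSGD. arXiv:2612.02170.

[6] C. Hofmeister, L. Maßny, E. Yaakobi and R. Bitar. Byzantine-resilient gradient coding through local gradient computations. arXiv:2401.02380.

[7] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR 2021.

[8] H. Vardhan and A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950.

[9] O. Kosut and L. Tong. Variable-rate distributed source coding in the presence of Byzantine sensors. arXiv:0705.0932.

[10] M. Dufay, D. Ghinea and A. Paramonov. General convex agreement with near-optimal communication. arXiv:2602.21411.

[11] A. Ingber, T. Courtade and T. Weissman. Compression for quadratic similarity queries. IEEE Transactions on Information Theory, 2015. arXiv:1307.6609.

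[12] T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. Acta Mathematica 139, 1977.

[13] M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT 2015.

[14] X. Cao, W. Liu and S. Vempala. Provable lifelong learning of representations. AISTATS 2022.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

## Appendix A: Proof of Equation (3) and Lemma 2

### A.1 Proof of Equation (3)

The denominator of $\varphi$ is positive because $\cos\alpha>\cos\beta\ge0$. The derivative $\varphi'(a)$ has the sign of $\cos a\cos\alpha-\cos\beta$. So $\varphi$ increases up to $a^*=\arccos(\cos\beta/\cos\alpha)$ and decreases afterwards. Substitution gives
$$\varphi(a^*)=\frac{\sin\beta}{\sqrt{\sin^2\beta-\sin^2\alpha}},\qquad\varphi(\alpha)=\frac{\tan\alpha}{\tan(\beta/2)}.$$
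We have $a^*\le\alpha$ exactly when $\cos\beta\ge\cos^2\alpha$, and this forces $\beta<2\alpha$. Also, $\varphi(\alpha)\le1$ exactly when $\beta\ge2\alpha$. These are the three cases of (1). ∎

### A.2 Proof of Lemma 2

Let $F(a,\psi)$ be the left side of (4). For $a\le\alpha$, Equation (3) gives $s\varphi(a)<1$, that is, $F(a,\beta)<\cos\alpha$.

As a function of $\psi$, $F$ is a positive multiple of $\cos(\psi-\psi_0)$, where $\psi_0=\arctan(s\tan a)\in[0,a]$. Since $a<\beta$, this function decreases on $[\beta,\pi]$.

Hence $F<\cos\alpha$ on the compact set $[0,\alpha]\times[\beta,\pi]$. By uniform continuity, (4) holds on a slightly larger rectangle for some $\delta>0$. ∎

## Appendix B: Proof of Theorem 8

We find many workers that have nearly the same projection and nearly uncorrelated residuals. Slightly more than $f$ of their tags then certify that projection. The search adapts the idea of removing correlation by conditioning on a few random variables [15].

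### B.1 The Algorithm

Choose $s<2^{-R}$ and $\xi\in(0,1)$ with $(1+2\xi)\log(1/s)\le R+\varepsilon/2$. Take $A$ and $\delta$ from Lemma 2, and let $N=\lceil(1+\xi)f\rceil$.

We will then choose a large integer $m$, a small $\tau<\frac12\min\{\delta,\cos\alpha-\cos A\}$, and finally a large $C$. Only $Cf$ workers take part, so assume $n=Cf$. For large $C$, we have $N\le(1+2\xi)f$.

**Step 1.** Draw a uniform worker $J$ and a uniform $\ell\in\{0,\dots,m-1\}$. Start with $V=\{0\}$ and $T=\{1,\dots,n\}$. Repeat the following $\ell$ times.

- A uniform member of $T$ sends a raw message $v$ with precision $\tau$.
- Let $b$ be the unit vector along $v-P_Vv$, or $b=0$ if $v\in V$. Add $b$ to $V$.
- Each $j\in T$ announces $\langle x_j,b\rangle$, rounded toward zero to a multiple of $\tau/m$.
- Only the workers that announce the same value as $J$ stay in $T$.

Let $y\in V$ have the coordinates announced by $J$, and write $e_j=x_j-P_Vx_j$. Every fault-free $j\in T$ satisfies
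$$\|P_Vx_j-y\|\le\tau,\qquad\|y\|\le\|P_Vx_j\|.\tag{5}$$

**Step 2.** Check that $|T|\ge N$ and that $\|y\|=\cos a$ for some $a\in[0,A]$. Choose $N$ members of $T$ uniformly without replacement. Each sends a tag $q_j\in V^\perp$ for its residual $e_j$. Here $V$ stays fixed, and each worker uses its own independent, uniformly rotated copy of the $s$-code.

**Step 3.** Output $y$ if
$$Y:=\frac{\sin^2a}{N}\,\Big\|\sum_jq_jq_j^{\mathsf T}\Big\|_{\rm op}<\frac{\delta^2}{4}\Big(1-\frac fN\Big).\tag{6}$$

If any check fails, run the algorithm of Theorem 4 with slack 1. This fallback costs at most $C_1fd$ bits, where $C_1$ depends only on $\alpha$ and $\beta$.

### B.2 Accuracy

Suppose that Step 3 is reached and $\psi=\angle(y,u)\ge\beta$. By (5), each chosen fault-free worker has $\|e_j\|\le\sin a$. As in Lemma 3,
$$\cos\alpha\le\cos a\cos\psi+\tau+s\sin a\sin\psi+\sin a\,|\langle q_j,u\rangle|.$$
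By (4), $\sin a\,|\langle q_j,u\rangle|\ge\delta/2$. At least $N-f$ chosen workers are fault-free, so (6) fails. Thus the algorithm is $\beta$-accurate for every outcome of the coins.

### B.3 Expected Cost

Step 1 costs $O(d)$ bits, with a constant that depends on $m$ and $\tau$ but not on $C$. Step 2 costs at most $(R+\varepsilon/2)fd+O(f\log d)$ bits. Since $f\ge C$ and $d>Cf$, it suffices to show that the probability of the fallback can be made arbitrarily small.

**The ideal process.** First run the algorithm on the $h\ge n-f$ fault-free workers alone. Condition on the raw senders, the announcements and the sets $T$ so far, but not on the identity of $J$. Then $J$ is uniform in the current $T$ and independent of the next raw sender.

Let $M_i$ be the average of $e_je_j^{\mathsf T}$ over $j\in T$ after $i$ iterations. Suppose the next raw message $v$ comes from worker $k$. Then $\hat e=v-P_Vv$ satisfies $\|\hat e\|\le1$ and $\|\hat e-e_k\|\le\tau$. Averaged over $J$, the increase in $\|P_Vx_J\|^2$ is
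$$b^{\mathsf T}M_ib\ \ge\ \hat e^{\mathsf T}M_i\hat e\ \ge\ e_k^{\mathsf T}M_ie_k-2\tau.$$
The average of $e_k^{\mathsf T}M_ie_k$ over $k\in T$ is $\|M_i\|_F^2$. Over $m$ iterations, the increases sum to at most 1. Therefore $M=M_\ell$ satisfies
$$\mathbb E\|M\|_F^2\le\zeta:=\frac1m+2\tau.\tag{7}$$
We now consider the three checks.

*The norm of $y$.* By (2) and (5), $1\ge\|y\|\ge\cos\alpha-|\langle e_J,u\rangle|-\tau$. By (7),
$$\mathbb E\langle e_J,u\rangle^2=\mathbb E\,u^{\mathsf T}Mu\le\sqrt\zeta.$$
So $\|y\|<\cos A$ has probability at most $4\sqrt\zeta/(\cos\alpha-\cos A)^2$.

*The size of $T$.* Each iteration splits $T$ into at most $B=2m/\tau+1$ classes and keeps a class with probability proportional to its size. This multiplies $\mathbb E[1/|T|]$ by at most $B$. At every stage, therefore,
$$\mathbb E\big[1/|T|\big]\le B^m/h.\tag{8}$$
In particular, $\Pr[|T|<N]\le NB^m/h$.

*Inequality (6).* Condition on an outcome of Step 1 that passes the first two checks. The law of $q_j$ is invariant under the orthogonal maps of $V^\perp$ that fix the direction being encoded. (If $e_j=0$, the worker encodes a fixed direction.) By (5), $0\le\sin^2a-\|e_j\|^2\le2\tau$. Hence
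$$W_j:=\sin^2a\cdot\mathbb E\,q_jq_j^{\mathsf T}\ \preceq\ e_je_j^{\mathsf T}+\iota I,\qquad\iota:=2\tau+\frac1{d-m-1}.$$
Also $\operatorname{tr}W_j\le1$. For distinct workers $i$ and $j$, independence gives
$$\sin^4a\cdot\mathbb E\langle q_i,q_j\rangle^2=\operatorname{tr}(W_iW_j)\le\langle e_i,e_j\rangle^2+2\iota.$$
The average of $\langle e_i,e_j\rangle^2$ over distinct pairs in $T$ is at most $2\|M\|_F^2$. Bound the operator norm by the Frobenius norm, and set $Y=0$ if Step 3 is not reached. We obtain
$$\mathbb EY^2\le\frac1N+2\zeta+2\iota.\tag{9}$$

**Adding the Byzantine workers.** A uniform draw from $T$, conditioned on being fault-free, is uniform in $T\cap\mathcal H$. It is Byzantine with probability at most $f/|T\cap\mathcal H|$. We can therefore couple Step 1 with the ideal process until $J$ or a raw sender is Byzantine. By (8), this coupling fails with probability at most $(m+1)fB^m/h$.

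Suppose the coupling succeeds and the ideal process passes the first two checks. Then the real process passes them too. Given their number, the fault-free workers chosen in Step 2 form a uniform subset of $T\cap\mathcal H$, which we can extend to an ideal sample of size $N$.

Adding terms $q_jq_j^{\mathsf T}$ cannot decrease the operator norm, and each Byzantine tag adds at most 1 to it. So the real value of $Y$ exceeds the ideal value by at most the Byzantine fraction of the sample. By (8), the expectation of that fraction, restricted to this event, is at most $fB^m/h$.

**Conclusion.** The right side of (6) is at least $\delta^2\xi/8$, which does not depend on $m$, $\tau$ or $C$. Choose $m$ and $\tau$ to make $\zeta$ small. Then choose $C$ to make $1/N$, $1/(d-m-1)$ and $(m+1)NB^m/h$ small. By (9) and Markov's inequality, the probability of the fallback is then below $\varepsilon/(4C_1)$. For large $C$, the expected total is at most $(R+\varepsilon)fd$. ∎
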